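\documentclass[12pt]{article}
\usepackage[letterpaper,margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\allowdisplaybreaks
\newcommand{\E}{\mathbf{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\bT}{\mathbf{T}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\title{\Large Distributional treatment effect with a continuous latent rank:\\ root-$n$ inference and its limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The share of units that gain from a treatment depends on two potential outcomes that are never seen together. Shin (2024) recovers it from two proxies for a latent variable that makes the outcomes conditionally independent, and obtains root-$n$ inference when that variable takes a known finite number of values. I study the continuous case in a randomized experiment. First, suppose that each potential outcome has a bridge function in one proxy, lying in a chosen Hilbert space. Then a closed-form estimator of any bounded moment of the two outcomes is, with suitable tuning, root-$n$ consistent and asymptotically normal, whatever the support or dimension of the latent variable. Second, suppose that every variable is an increasing function of a continuous latent rank plus normal noise. The joint distribution of the outcomes then has a finite nonparametric efficiency bound if and only if the proxies match or exceed the outcomes both in total precision and in minimum precision. With linear outcome equations, the distribution of treatment effect has a finite bound if and only if the total precision of the proxies is at least that of the more precise outcome. Below these thresholds, the bounds of finite-type approximations diverge.
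\end{abstract}

\noindent\textbf{Keywords}: distributional treatment effect, proximal inference, factor model, efficiency bound, $U$-statistic.

\section{Introduction}

An experiment reveals one potential outcome per unit. It gives the marginal distributions of $Y(1)$ and $Y(0)$, but in general it does not say how many units gain from treatment or how many are seriously harmed. Those questions concern distributional treatment effect (DTE) parameters, which are features of the joint distribution of $(Y(1),Y(0))$.

Shin (2024), following Carneiro, Hansen and Heckman (2003), approaches them with a latent variable $U$. Given $U$, the two potential outcomes and two proxies $X,Z$ are independent. In the leading case
\[
Y(d)=\mu^d(U)+\varepsilon^d,\qquad d=0,1,
\]
with $\mu^0$ and $\mu^1$ increasing, $U$ is a rank shared by the systematic parts of the outcomes. Shin calls this latent rank invariance.

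A rank is a continuous variable. Shin's root-$n$ theory, however, is for a $U$ with a known finite number $K$ of values, offered as an approximation, and comparable inference for a continuous $U$ is left open. The goal of this paper is to find out when such inference is possible and how to carry it out.

The first result is constructive. Suppose that the conditional density of $Y(0)$ given $U$ is the conditional mean of a function of $X$, and likewise for $Y(1)$ and $Z$, with these bridge functions lying in chosen Hilbert spaces. Then any bounded moment of $(Y(1),Y(0))$ is a limit of weighted averages over pairs of treated and untreated units (Theorem \ref{thm:id}). The sample analogue has a closed form and, with suitable tuning, is root-$n$ asymptotically normal (Theorem \ref{thm:clt}). The latent variable may be discrete, continuous or multivariate. It is never estimated or labeled, and no eigenvalue separation is needed.

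The second result, which is the main one, gives the exact limits of root-$n$ inference under normal errors. Let the truth be that each variable is an increasing function of a continuous $U$ plus independent normal noise. Denote the precisions (inverse noise variances) by $s_0,s_1,s_X,s_Z$, and let the econometrician maintain only conditional independence. Theorem \ref{thm:threshold} shows that the joint distribution of the potential outcomes has a finite efficiency bound if and only if
\[
s_X+s_Z\ge s_0+s_1\quad\text{and}\quad \min\{s_X,s_Z\}\ge\min\{s_0,s_1\}.
\]
With linear outcome equations, the distribution of treatment effect has a finite bound if and only if
\[
s_X+s_Z\ge\max\{s_0,s_1\}.
\]
Neither threshold depends on the distribution of $U$. Below them, the bounds of $K$-type approximations diverge as the types fill out a continuum, so the root-$n$ rate of a finite mixture comes from the discretization itself.

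When $s_0=s_1$, the proxies are linear and $U$ has ten moments, the closed-form estimator works everywhere strictly above the first threshold (Corollary \ref{cor:sharp}). The second threshold is less expected. It says that two proxies, each too noisy to have a bridge function, can be pooled although their conditional distributions are unknown. Theorem \ref{thm:local} gives an estimator that does so in shrinking neighborhoods of the linear model.

This paper contributes to the DTE literature. Heckman, Smith and Clements (1997), Fan and Park (2010) and Frandsen and Lefgren (2021) bound DTE parameters, and Liang (2026) point identifies them by restricting the dependence of ranks. Within the factor approach, Carneiro, Hansen and Heckman (2003) estimate with parametric distributions and Shin (2024) with finitely many types. To my knowledge, no earlier work determines when the nonparametric model permits root-$n$ inference.

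The paper also contributes to the literature on proxies. Hu and Schennach (2008) and Deaner (2023) study continuous latent variables through spectral decomposition, which I do not use. The estimation results of Guo et al.\ (2026) often assume a finite latent support. Bridge functions come from proximal inference (Miao, Geng and Tchetgen Tchetgen, 2018; Cui et al., 2024). My estimator is related to the regularized estimators of Kallus et al.\ (2021), Imbens, Kallus and Mao (2021) and Bennett et al.\ (2023), but Theorem \ref{thm:clt} requires no convergence rate for estimated bridges. The abstract criterion for a finite bound is due to van der Vaart (1991). Severini and Tripathi (2012) apply this type of criterion to instrumental variables, and Escanciano (2023) to unobserved heterogeneity. What is new here is its exact solution when all measurement distributions are unknown.

Section \ref{sec:model} sets out the model. Sections \ref{sec:id} and \ref{sec:est} cover identification and estimation, and Section \ref{sec:threshold} gives the thresholds. Proofs are in the Appendix.

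\section{Model}\label{sec:model}

The data are $n$ independent copies of $(Y,D,X,Z)$, where $D\in\{0,1\}$ and $Y=D\,Y(1)+(1-D)\,Y(0)$. The latent variable $U$ takes values in any standard Borel space. Write $\pi_d=\Pr\{D=d\}>0$ and $\E_d=\E[\,\cdot\mid D=d]$. The following are Shin's assumptions for a randomized experiment.

\begin{assumption}\label{ass:assign}
(assignment/exclusion) $(Y(1),Y(0),X,U)\indep D$, and\\ $(Y(1),Y(0),X)\indep Z\mid(D,U)$.
\end{assumption}

\begin{assumption}\label{ass:ci}
(conditional independence) Given $U$, the variables $Y(1)$, $Y(0)$ and $X$ are mutually independent.
\end{assumption}

\begin{example}\label{eg:finite}
(finite types) $U$ takes $K$ values. For some finite partitions, the matrices of cell probabilities of $X$ given $U$, and of $Z$ given $U$ and $D=0$, have rank $K$.
\end{example}

\begin{example}\label{eg:laplace}
(nonlinear outcomes) $U\in[0,1]$ and $Y(d)=\mu^d(U)+\varepsilon^d$, with $\mu^d\in C^3[0,1]$ and $\varepsilon^d$ normal. Each proxy is $U$ plus a Laplace error with scale $\beta$. The errors, $U$ and $D$ are independent.
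\end{example}

\begin{example}\label{eg:normal}
(normal errors) $U$ is scalar with distribution $G$. Each potential outcome and each proxy $W$ satisfies
\begin{equation}\label{eq:normal}
W=g_W\big(U+e_W/\sqrt{s_W}\big),
\end{equation}
where $g_W$ is an increasing bijection of $\mathbb R$ and $0<s_W<\infty$. The $e_W$ are standard normal, and they, $U$ and $D$ are independent.
\end{example}

I call $s_W$ the precision of $W$, and write $g_d,s_d$ when $W=Y(d)$. If every $g_W$ is affine, Example \ref{eg:normal} is the linear factor model with normal errors and an arbitrary factor distribution. The precisions are then proportional to signal-to-noise ratios. If $s_0=s_1$, the ranks of the two potential outcomes have the same distribution given $U$, as in the rank similarity of Chernozhukov and Hansen (2005).

\subsection{Distributional treatment effect parameters}

Throughout, a DTE parameter is
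\[
\theta=\E\big[m(Y(1),Y(0))\big]
\]
for a bounded measurable $m$. The main cases are the distribution of treatment effect, $F_{Y(1)-Y(0)}(\delta)$, and the joint distribution function, $F_{Y(1),Y(0)}(y_1,y_0)$. The share of winners is $1-F_{Y(1)-Y(0)}(0)$. A parameter defined by a bounded moment condition can be handled by inverting tests about $\theta$.

\section{Identification}\label{sec:id}

Suppose first that all variables are discrete, that $U,X,Z$ each take $K$ values, and that the rank conditions of Example \ref{eg:finite} hold. Let $P_{A,B}$ be the matrix of joint probabilities of $A$ and $B$, with $Z$ taken from the untreated arm. Factoring each matrix through $U$ gives
\begin{equation}\label{eq:matrix}
P_{Y(1),Y(0)}=P_{Y(1),X}\,P_{Z,X}^{-1}\,P_{Z,Y(0)}.
\end{equation}
The right side is observed, and the mixture components have cancelled. The same cancellation underlies the spectral method of Hsu, Kakade and Zhang (2012).

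To extend \eqref{eq:matrix}, choose separable reproducing kernel Hilbert spaces $\Hs_X,\Hs_Z$ with measurable kernels $k_X,k_Z$. Let $\phi(x)=k_X(x,\cdot)$ and $\chi(z)=k_Z(z,\cdot)$.

\begin{assumption}\label{ass:bridge}\mbox{}
\begin{enumerate}[label=\textbf{\alph*.}]
\item (moments) $M:=\E_0[(1+k_X(X,X))(1+k_Z(Z,Z))]<\infty$.
\item (bridge functions) $Y(d)$ has a conditional density $f_d(y|U)$ with respect to a $\sigma$-finite measure $\nu_d$. There are measurable maps $y\mapsto b_0(y,\cdot)\in\Hs_X$ and $y\mapsto b_1(y,\cdot)\in\Hs_Z$ such that
\[
f_0(y|U)=\E[b_0(y,X)\mid U],\qquad f_1(y|U)=\E_0[b_1(y,Z)\mid U],
\]
and $B_d:=\int\|b_d(y,\cdot)\|\,\nu_d(dy)<\infty$ for $d=0,1$.
\end{enumerate}
\end{assumption}

The proxies need only reproduce those functions of $U$ that govern the outcomes. In Example \ref{eg:finite}, take the functions that are constant on cells. The rank conditions make every function of $U$ such a conditional mean, so Assumption \ref{ass:bridge} holds.

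For the other two examples, let both spaces have the norm
\begin{equation}\label{eq:sobolev}
\|f\|^2=f(0)^2+\int f'(t)^2(1+t^2)^{-2}\,dt,
\end{equation}
whose kernel is $1+\mathbf 1\{xx'>0\}\int_0^{\min\{|x|,|x'|\}}(1+t^2)^2dt$. In Example \ref{eg:laplace}, extend $\mu^d$ to a $C^3$ function that is constant outside a bounded interval. Then $b_d(y,x)=(1-\beta^2\partial_x^2)f_d(y|x)$ is a bridge function, and its norm has Gaussian tails in $y$. Example \ref{eg:normal} is treated in Corollary \ref{cor:sharp}.

Define $T:\Hs_X\to\Hs_Z$ by $Tf=\E_0[f(X)\chi(Z)]$. For $\lambda>0$ and two distinct units $i,j$, let
\begin{align*}
T_\lambda^+&=(T^*T+\lambda^2I)^{-1}T^*,\qquad w_\lambda(x,z)=\langle\phi(x),T_\lambda^+\chi(z)\rangle,\\
\theta_\lambda&=\E\big[m(Y_i,Y_j)\,w_\lambda(X_i,Z_j)\mid D_i=1,\ D_j=0\big].
\end{align*}
The number $\theta_\lambda$ depends only on the distribution of the data.

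\begin{theorem}\label{thm:id}
Under Assumptions \ref{ass:assign}--\ref{ass:bridge}, $|\theta_\lambda-\theta|\le\frac12\lambda B_0B_1\sup|m|$, and $\theta_\lambda-\theta=o(\lambda)$ as $\lambda\to0$. In particular, the joint distribution of $(Y(1),Y(0))$ is identified.
\end{theorem}
\begin{proof}
See Appendix \ref{app:id}.
\end{proof}

\section{Implementation}\label{sec:est}

In this section I condition on the assignments. Let $n_d$ be the size of arm $d$, with $n_d/n\to\pi_d$. The index $i$ runs over treated units and $j$ over untreated units.

Split the untreated units into two halves. Replacing $T$ by its sample analogue on a half of size $N$ turns $w_\lambda(x,z)$ into
\[
N\,\mathbf k_X(x)^\intercal\big(K_ZK_X+N^2\lambda^2I\big)^{-1}\mathbf k_Z(z).
\]
Here $K_X,K_Z$ are the Gram matrices of that half, and $\mathbf k_X(x),\mathbf k_Z(z)$ are the vectors of kernel evaluations at its observations. Let $\hat w^{(j)}$ be this function computed from the half that does not contain $j$. The estimator is
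\[
\hat\theta=\frac1{n_1n_0}\sum_{i,j}m(Y_i,Y_j)\,\hat w^{(j)}(X_i,Z_j).
\]
Like Shin's estimator, it averages over pairs of units with signed weights. Its first step is a matrix inversion in place of a nonconvex mixture fit.

For the standard error, let $\hat h_i$ and $\hat q_j$ be the row and column averages of the summands, and let
\[
\hat\ell(x,z)=\frac1{n_1n_0}\sum_{i,j}m(Y_i,Y_j)\,\hat w^{(j)}(x,Z_j)\,\hat w^{(j)}(X_i,z).
\]
Define $\hat\sigma^2$ as $n/n_1$ times the sample variance of $\hat h_i$, plus $n/n_0$ times that of $\hat q_j-\hat\ell(X_j,Z_j)$.

\begin{theorem}\label{thm:clt}
Let Assumptions \ref{ass:assign}--\ref{ass:bridge} hold.
\begin{enumerate}[label=\textbf{\alph*.}]
\item If $\underline n=\min\{n_0,n_1\}\ge2$, then $\E|\hat\theta-\theta|\le C\{\lambda+(\underline n\lambda)^{-1}\}$, where $C$ depends only on $\sup|m|$, $M$, $B_0$ and $B_1$.
\item Let $\lambda=\lambda_n\to0$, and suppose that either
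\begin{enumerate}[label=(\roman*)]
\item $\sqrt n\lambda_n\to\infty$ and $\sqrt n(\theta_{\lambda_n}-\theta)\to0$; or
\item $\lambda_n=c/\sqrt n$ for some $c>0$, and $T$ and $T^*$ are injective.
\end{enumerate}
Then $\sqrt n(\hat\theta-\theta)\xrightarrow{d}\mathcal N(0,\sigma^2)$ and $\hat\sigma^2\xrightarrow{p}\sigma^2$, with $\sigma^2$ given in \eqref{eq:variance}.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix \ref{app:clt}.
\end{proof}

With $\lambda=n^{-1/2}$, part a gives the root-$n$ rate uniformly over all latent structures that share the stated bounds. By Theorem \ref{thm:id}, condition (i) always holds if $\sqrt n\lambda_n$ diverges slowly enough, although how slowly depends on the distribution. If $U$ has finite support, $T$ has finite rank and $\theta_\lambda-\theta=O(\lambda^2)$. Any $n^{-1/2}\ll\lambda_n\ll n^{-1/4}$ then works, without knowledge of $K$.

\section{Precision thresholds}\label{sec:threshold}

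I now ask how informative the proxies must be for any method to work. Let the truth be as in Example \ref{eg:normal}. At no extra cost, I allow any finite set $\mathcal P$ of at least two proxies, one of which is called $X$. Define
\[
s_+=\sum_{W\in\mathcal P}s_W,\qquad s_-=s_+-\max_{W\in\mathcal P}s_W.
\]
With two proxies, $s_+=s_X+s_Z$ and $s_-=\min\{s_X,s_Z\}$.

\subsection{Efficiency bound}

The econometrician does not know \eqref{eq:normal}. A \emph{path} through the truth multiplies the distribution of $U$ by $1+\tau a(U)$ and the conditional distribution of each $W$ by $1+\tau a_W(W,U)$. The functions $a,a_W$ are bounded, with $\E a=0$ and $\E[a_W|U]=0$. Every path preserves conditional independence.

Let $S=a+\sum_Wa_W$ be the score, and let $O_d$ consist of $Y(d)$ and the proxies. The derivative of $\theta$ along the path and the Fisher information in the data are
\[
\dot\theta=\E[mS],\qquad \mathcal I=\sum_{d=0,1}\pi_d\,\E\big[\E[S|O_d]^2\big].
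\]
The efficiency bound is $\Omega(G)=\sup\dot\theta^2/\mathcal I$, taken over paths, with $0/0=0$. It bounds from below the asymptotic variance of every regular estimator.

An infinite bound also rules out root-$n$ confidence intervals. For any $L$, there are then paths with $\dot\theta>L$ and $\mathcal I$ arbitrarily small. The samples at $\tau=0$ and $\tau=n^{-1/2}$ have limiting $\chi^2$ divergence $e^{\mathcal I}-1$. So an interval with asymptotic level $1-\alpha$ along every path is longer than $L/\sqrt n$ with limiting probability at least $1-2\alpha$.

\begin{theorem}\label{thm:threshold}
Let Example \ref{eg:normal} hold with at least two proxies, and let $G$ have no atoms.
\begin{enumerate}[label=\textbf{\alph*.}]
\item If $g_0$ and $g_1$ are affine, then for each $\delta$ the bound for $F_{Y(1)-Y(0)}(\delta)$ is finite if and only if
\begin{equation}\label{eq:condA}
s_+\ge\max\{s_0,s_1\}.
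\end{equation}
\item For any $g_0,g_1$, the bound is finite for every DTE parameter if
\begin{equation}\label{eq:condB}
s_+\ge s_0+s_1\quad\text{and}\quad s_-\ge\min\{s_0,s_1\}.
\end{equation}
If \eqref{eq:condB} fails, the bound for $F_{Y(1),Y(0)}(y_1,y_0)$ is infinite at every $(y_1,y_0)\in\mathbb R^2$. So is the bound for $F_{Y(1)-Y(0)}(\delta)$ whenever the curve $\{(v_1,v_0):g_1(v_1)-g_0(v_0)=\delta\}$ is not real analytic.
\item Hold the equations \eqref{eq:normal} fixed. In the finite cases above, $\Omega$ is bounded over all distributions of $U$, discrete or not. In the infinite cases, $\Omega(G_K)\to\infty$ for every sequence $G_K$ converging weakly to $G$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendices \ref{app:lemmas}--\ref{app:threshold}.
\end{proof}

When $G_K$ has $K$ support points, every path stays within the $K$-type model. Part c therefore says exactly when these DTE parameters can be estimated with a variance that stays bounded as a discretization is refined.

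The negative statements do not rely on pathological alternatives. The proof shows that $\Omega$ is unchanged if we use only perturbations that preserve completeness and monotone likelihood ratios in $U$. The thresholds are also unchanged if the econometrician allows the proxies other than $X$ to respond to treatment, as in Assumption \ref{ass:assign}.

\subsection{Attaining the thresholds}

With two proxies and $s_0=s_1$, condition \eqref{eq:condB} says that each proxy is at least as precise as the outcomes. Apart from the boundary case, this is the region in which $\hat\theta$ works.

\begin{corollary}\label{cor:sharp}
Let Example \ref{eg:normal} hold with two proxies, $g_X,g_Z$ affine, $s_0=s_1=s$, $G$ without atoms and $\E U^{10}<\infty$. Use the norm \eqref{eq:sobolev} and $\lambda_n=c/\sqrt n$. If $\min\{s_X,s_Z\}>s$, then $\hat\theta$ is regular and root-$n$ asymptotically normal for every DTE parameter. If $\min\{s_X,s_Z\}<s$, the joint distribution function has no regular estimator at any point.
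\end{corollary}
\begin{proof}
See Appendix \ref{app:cor}.
\end{proof}

Reaching \eqref{eq:condA} requires pooling the proxies. The proof of Theorem \ref{thm:threshold} constructs functions $\psi_0(O_0)$ and $\psi_1(O_1)$ that do not depend on $G$ and whose means add up to $\theta$, up to an error of second order in any misspecification of \eqref{eq:normal}.

Suppose that all $g_W$ are affine, and normalize $U$ to mean zero and variance one. Estimate the intercepts, loadings and precisions from the means and covariances of the first $\lfloor n^{3/4}\rfloor$ units, and build $\psi_0,\psi_1$ at these estimates. Let $\tilde\theta$ be the sum of their sample means over the remaining units of the two arms, and let $\widehat{se}$ be the usual two-sample standard error.

\begin{theorem}\label{thm:local}
Let Example \ref{eg:normal} hold with at least two proxies, all $g_W$ affine, $U$ nondegenerate, $\E e^{cU^2}<\infty$ for some $c>0$, and $s_+>\max\{s_0,s_1\}$. Let the data come from any fixed path at $\tau_n=o(n^{-1/4})$, and let $\theta_n$ be the value of $F_{Y(1)-Y(0)}(\delta)$ there. Then $\widehat{se}=O_p(n^{-1/2})$ and $(\tilde\theta-\theta_n)/\widehat{se}\xrightarrow{d}\mathcal N(0,1)$.
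\end{theorem}
\begin{proof}
See Appendix \ref{app:local}.
\end{proof}

This guarantee is local, in the spirit of Bonhomme and Weidner (2022). I do not claim that $\tilde\theta$ is consistent under fixed departures from the linear model.

\subsection{Illustration: outcomes from adjacent periods as proxies}

Shin's application uses medical spending before and after the treatment period as proxies. Consider a Gaussian version of that design. The latent state $U_t$ is a stationary AR(1) process with unit variance and coefficient $\rho\in(0,1)$. Each potential outcome is affine in $U_t$ plus independent normal noise of precision $s$. Treatment affects only the period-2 outcome, so $U=U_2$ and the proxies are the outcomes of periods 1 and 3.

Each proxy has precision $\rho^2/(1-\rho^2+1/s)$, which is less than $s$. By Theorem \ref{thm:threshold}, the joint distribution of the potential outcomes never has a finite bound. The share of winners has one if and only if
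\[
\rho^2\ge\frac{1+s}{2+s}.
\]
If half of the outcome variance is transitory, so that $s=1$, the requirement is $\rho\ge\sqrt{2/3}\approx0.82$.

\section{Conclusion}

Root-$n$ inference on DTE parameters does not require finitely many latent types, but it does require proxies that are informative relative to the outcomes. Under the bridge condition it is available in closed form. Under normal errors, the required precision is given exactly by \eqref{eq:condA} and \eqref{eq:condB}.

I have not shown that either estimator is efficient, and I have no globally valid estimator where the bound is finite but bridge functions do not exist. The best rates below the thresholds, and exact thresholds for other error distributions, also remain open.

\appendix
\bigskip
\begin{center}\LARGE APPENDIX\end{center}

\section{Proofs}

\subsection{Proof for Theorem \ref{thm:id}}\label{app:id}

Write $b_d$ for $b_d(y_d,\cdot)$ and $\iint$ for integration against $\nu_1(dy_1)\nu_0(dy_0)$. Given $(D,U)$, the variables $Y(1),Y(0),X,Z$ are independent, and $(Y(1),Y(0),X,U)$ has the same distribution in both arms. Conditioning on $U$ and using Assumption \ref{ass:bridge} gives, for bounded $a$,
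\begin{equation}\label{eq:basic}
\begin{gathered}
\E_0[a(Y)\chi(Z)]=T\!\int a\,b_0\,d\nu_0,\qquad \E_1[a(Y)\phi(X)]=T^*\!\int a\,b_1\,d\nu_1,\\
\theta=\iint m\,\langle b_1,Tb_0\rangle.
\end{gathered}
\end{equation}
These identities are unchanged, and $B_0,B_1$ do not increase, if $b_0$ is projected on $(\ker T)^\perp$ and $b_1$ on $(\ker T^*)^\perp$. I make these projections here and in the next proof. Define
\begin{gather*}
h_y=\int m(y,y_0)\,b_0\,\nu_0(dy_0),\qquad q_y=\int m(y_1,y)\,b_1\,\nu_1(dy_1),\\
\ell(x,z)=\iint m\,b_0(y_0,x)\,b_1(y_1,z).
\end{gather*}
The norms of $h_y$ and $q_y$ are bounded in $y$. By \eqref{eq:basic}, $\E_1h_Y(X)=\E_0q_Y(Z)=\E_0\ell(X,Z)=\theta$, and all three have finite variance.

For a bounded operator $A:\Hs_Z\to\Hs_X$, a treated unit $i$ and an untreated unit $j$, let $\kappa_{ij}=m(Y_i,Y_j)\langle\phi(X_i),A\chi(Z_j)\rangle$. By \eqref{eq:basic},
\begin{equation}\label{eq:proj}
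\begin{gathered}
\E[\kappa_{ij}|\text{unit }i]=\langle\phi(X_i),ATh_{Y_i}\rangle,\qquad \E[\kappa_{ij}|\text{unit }j]=\langle\chi(Z_j),A^*T^*q_{Y_j}\rangle,\\
\E\kappa_{ij}=\iint m\,\langle b_1,TATb_0\rangle.
\end{gathered}
\end{equation}
Taking $A=T_\lambda^+$ gives
\[
\theta-\theta_\lambda=\lambda\iint m\,\big\langle b_1,\ \lambda T(T^*T+\lambda^2I)^{-1}b_0\big\rangle.
\]
The operator $T$ is Hilbert--Schmidt. If its singular values are $\sigma_k$, the operator in the last display has singular values $\lambda\sigma_k/(\sigma_k^2+\lambda^2)$. These are at most $1/2$, and each tends to zero with $\lambda$. Both claims follow, the second by dominated convergence. \qed

\subsection{Proof for Theorem \ref{thm:clt}}\label{app:clt}

Fix one half of the untreated units. Let $\hat T$ be its estimate of $T$, and put $A=\hat T_\lambda^+$. Let $\check\theta$ be the average of $\kappa_{ij}$ over treated $i$ and over $j$ in the other half. The estimator $\hat\theta$ is the size-weighted average of the two versions of $\check\theta$.

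\medskip\noindent\textit{Step 1: decomposition.} On the complexification of $\Hs_X\oplus\Hs_Z$, define the self-adjoint operator $\bT(f,g)=(T^*g,Tf)$, and define $\hat\bT$ likewise. Put
\[
\Delta=\hat\bT-\bT,\quad R=(\bT-\mathrm i\lambda)^{-1},\quad \hat R=(\hat\bT-\mathrm i\lambda)^{-1},\quad P=R\bT.
\]
Then $\E\|\Delta\|^2\le3M/\underline n$, $\|P\|\le1$, and $\|R\|,\|\hat R\|\le1/\lambda$. Since $\hat R=(\hat\bT+\mathrm i\lambda)(\hat\bT^2+\lambda^2)^{-1}$, its off-diagonal blocks are $A$ and $A^*$. Hence $AT$ and $A^*T^*$ are the diagonal blocks of $\hat R\bT$. The identity $\hat R=R-R\Delta\hat R$ and \eqref{eq:proj} give
\begin{equation}\label{eq:condmean}
\E[\check\theta\mid\hat T]=\theta_\lambda-\iint m\,\langle P^*b_1,\ \Delta\hat R\bT b_0\rangle.
\end{equation}

Given $\hat T$, the Hoeffding decomposition writes $\check\theta-\E[\check\theta|\hat T]$ as the centered sample means of the two projections in \eqref{eq:proj}, plus a remainder. The remainder has conditional mean zero and conditional variance at most
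\begin{equation}\label{eq:degenerate}
C\,\underline n^{-2}\,\E_0\big[\|A\chi(Z)\|^2\mid\hat T\big],
\end{equation}
where $Z$ is a fresh draw.

\medskip\noindent\textit{Step 2: part a.} We have $\|\hat R\bT\|=\|\hat R\hat\bT-\hat R\Delta\|\le1+\|\Delta\|/\lambda$. With Theorem \ref{thm:id} and Step 1,
\[
\E\big[|\check\theta-\theta|\mid\hat T\big]\le C\Big\{\lambda+\big(\|\Delta\|+\underline n^{-1/2}\big)\big(1+\|\Delta\|/\lambda\big)+(\underline n\lambda)^{-1}\Big\}.
\]
Take expectations and use $2\underline n^{-1/2}\le\lambda+(\underline n\lambda)^{-1}$.

\medskip\noindent\textit{Step 3: normality.} By the spectral theorem, if $v\perp\ker\bT$ then $\lambda Rv\to0$, $Pv\to v$ and $P^*v\to v$ as $\lambda\to0$. Thus under either (i) or (ii), the operators $n^{-1/2}R$ are uniformly bounded and converge strongly to zero. By dominated convergence,
\[
\E\|R\Delta\|_{HS}^2\le\frac Cn\,\E_0\big[\|R\chi(Z)\|^2\|\phi(X)\|^2+\|R\phi(X)\|^2\|\chi(Z)\|^2\big]\to0.
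\]
Since $\hat R=(I+R\Delta)^{-1}R$, we get $\hat R=(I+o_p(1))R$, with the $o_p(1)$ term in operator norm. Dominated convergence now gives
\begin{gather}
\int\big(\|\hat R\bT b_d-b_d\|+\|P^*b_d-b_d\|\big)\,d\nu_d=o_p(1),\qquad d=0,1,\label{eq:small1}\\
n^{-1}\E_0\big[\|A\chi(Z)\|^2+\|A^*\phi(X)\|^2\mid\hat T\big]=o_p(1).\label{eq:small2}
\end{gather}

By \eqref{eq:small1}, the integral in \eqref{eq:condmean} equals $\iint m\langle b_1,(\hat T-T)b_0\rangle+o_p(n^{-1/2})$. Its leading term is the mean of $\ell(X,Z)-\theta$ over the half used for $\hat T$. Also $\theta_\lambda-\theta=o(n^{-1/2})$, by assumption in (i) and by Theorem \ref{thm:id} in (ii).

Again by \eqref{eq:small1}, $\sup_y\|ATh_y-h_y\|$ and $\sup_y\|A^*T^*q_y-q_y\|$ are $o_p(1)$. By Chebyshev's inequality given $\hat T$, the two projections in the centered sample means may be replaced by $h_{Y_i}(X_i)$ and $q_{Y_j}(Z_j)$, at a cost of $o_p(n^{-1/2})$. The remainder is $o_p(n^{-1/2})$ by \eqref{eq:degenerate} and \eqref{eq:small2}. Averaging the two versions of $\check\theta$,
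\[
\hat\theta-\theta=\frac1{n_1}\sum_i\{h_{Y_i}(X_i)-\theta\}+\frac1{n_0}\sum_j\{q_{Y_j}(Z_j)-\ell(X_j,Z_j)\}+o_p(n^{-1/2}).
\]
The central limit theorem applies, with
\begin{equation}\label{eq:variance}
\sigma^2=\frac{\Var(h_Y(X)\mid D=1)}{\pi_1}+\frac{\Var(q_Y(Z)-\ell(X,Z)\mid D=0)}{\pi_0}.
\end{equation}

\medskip\noindent\textit{Step 4: variance estimation.} Given $\hat T$ and unit $i$, the average of $\kappa_{ij}$ over $j$ has mean $\langle\phi(X_i),ATh_{Y_i}\rangle$. By \eqref{eq:small2}, its variance is at most $o_p(1)\|\phi(X_i)\|^2$, where the $o_p(1)$ factor depends only on $\hat T$. Hence $n_1^{-1}\sum_i\{\hat h_i-h_{Y_i}(X_i)\}^2=o_p(1)$. The same argument applies to $\hat q_j$.

Write $v\otimes v'$ for the operator $f\mapsto\langle v',f\rangle v$. Then $\ell(x,z)=\langle\phi(x),L\chi(z)\rangle$ with $L=\iint m\,b_0\otimes b_1$. Each half's version of $\hat\ell$ has the same form, with $L$ replaced by the average $\hat L$ of $m(Y_i,Y_j)\,A\chi(Z_j)\otimes A^*\phi(X_i)$.

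Given $\hat T$, the mean of $\hat L$ is $\iint m\,ATb_0\otimes A^*T^*b_1$, which tends to $L$ by \eqref{eq:small1}. Its Hoeffding projections are $ATh_{Y_i}\otimes A^*\phi(X_i)$ and $A\chi(Z_j)\otimes A^*T^*q_{Y_j}$. By \eqref{eq:small2}, their centered sample means and the remainder all have conditional Hilbert--Schmidt variance $o_p(1)$. So $|\hat\ell(x,z)-\ell(x,z)|\le o_p(1)\|\phi(x)\|\|\chi(z)\|$. The law of large numbers gives $\hat\sigma^2\xrightarrow{p}\sigma^2$. \qed

\subsection{Lemmas for Theorem \ref{thm:threshold}}\label{app:lemmas}

\begin{lemma}\label{lem:criterion}
$\Omega<\infty$ if and only if there are square-integrable $\psi_0(O_0),\psi_1(O_1)$ such that, for every potential outcome and every proxy $W$,
\begin{equation}\label{eq:criterion}
\E[m-\psi_0-\psi_1\mid W,U]=0.
\end{equation}
In that case $\Omega\le\sum_d\E\psi_d^2/\pi_d$.
\end{lemma}
\begin{proof}
If \eqref{eq:criterion} holds, then $\dot\theta=\sum_d\E[\psi_d\E[S|O_d]]$, and the bound follows from the Cauchy--Schwarz inequality. Conversely, if $\Omega<\infty$, then $\dot\theta$ is a bounded linear functional of $(\E[S|O_0],\E[S|O_1])$. The Riesz theorem gives $\psi_0,\psi_1$ with $\E[(m-\psi_0-\psi_1)S]=0$ for every score. Every bounded mean-zero function of $(W,U)$ is a score. So the left side of \eqref{eq:criterion} equals the constant $\E[m-\psi_0-\psi_1]$, which can be absorbed into $\psi_0$.
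\end{proof}

From here through Appendix \ref{app:threshold}, replace each $W$ by $g_W^{-1}(W)$ and compose $m$ with $(g_1,g_0)$. This does not change $\Omega$. Let $\E^u$ denote expectation given $U=u$, defined for every real $u$. Under $\E^u$, the variables are independent \emph{signals} $W\sim\mathcal N(u,1/s_W)$.

For a set $\mathcal A$ of signals, let $s_{\mathcal A}=\sum_{W\in\mathcal A}s_W$ and $\bar W=\sum_{W\in\mathcal A}s_WW/s_{\mathcal A}$. Then $\bar W$ is a signal of precision $s_{\mathcal A}$. If $|\mathcal A|\ge2$, write
\[
W=\bar W+c_W\xi_W,\qquad c_W=(1/s_W-1/s_{\mathcal A})^{1/2}.
\]
The $\xi_W$ are standard normal. They are jointly normal and independent of $\bar W$, with a distribution free of $u$. Up to scale, the only linear relation among them is $\sum_Ws_Wc_W\xi_W=0$.

Let $\mathcal R(t)$ be the linear space of functions $u\mapsto\E\gamma(u+e/\sqrt t)$, where $e$ is standard normal and the expectation converges absolutely for every real $u$. Call $\gamma$ the \emph{representer} at precision $t$.

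\begin{lemma}\label{lem:range}\mbox{}
\begin{enumerate}[label=\textbf{\alph*.}]
\item A member of $\mathcal R(t)$ is real analytic and determines its representer almost everywhere.
\item If $t<t'$, a member of $\mathcal R(t)$ lies in $\mathcal R(t')$ and has a real analytic representer at precision $t'$.
\item If $\eta$ is a function of the signals in $\mathcal A$ and $\E^{u_0}\eta^2<\infty$ for some $u_0$, then $u\mapsto\E^u\eta$ lies in $\mathcal R(s_{\mathcal A})$.
\end{enumerate}
\end{lemma}
\begin{proof}
For a, the function is $e^{-tu^2/2}$ times a two-sided Laplace transform that converges everywhere. For b, the representer is $x\mapsto\E\gamma(x+(1/t-1/t')^{1/2}e)$. This converges absolutely because a normal density is bounded by a multiple of one with the same mean and larger variance, and it is analytic by a. For c, the likelihood ratio of $u$ to $u_0$ is square integrable, so $\E^u|\eta|<\infty$ for all $u$. Take $\gamma(\bar W)=\E[\eta|\bar W]$.
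\end{proof}

The next lemma is the key step. It merges several functions, each with the desired conditional mean given one signal, into a single function with all of these conditional means. The degree-by-degree inversion follows an idea from tomography (Logan and Shepp, 1975).

\begin{lemma}\label{lem:glue}
Let $|\mathcal A|\ge3$. For each $W\in\mathcal A$, let $\eta_W$ be a function of the signals in $\mathcal A$ with $\sup_u\E^u|\eta_W|^3\le C_0$. Suppose that for some function $k$ and all $u$,
\begin{equation}\label{eq:compat}
\E^u\eta_W=k(u)\ \text{ for all }W,\qquad \sum_{W\in\mathcal A}s_W\E^u[(W-u)\eta_W]=k'(u).
\end{equation}
Then there is a function $\psi$ of the signals in $\mathcal A$ with
\[
\E^u[\psi|W]=\E^u[\eta_W|W]\quad\text{for all $u$ and all }W\in\mathcal A.
\]
Moreover, $\sup_u\E^u|\psi|^p\le C$ for some $p>2$. Given $C_0$, the constants $p,C$ can be chosen uniformly for precisions in a compact subset of $(0,\infty)^{\mathcal A}$.
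\end{lemma}
\begin{proof}
Let $H_j$ be the orthonormal Hermite polynomials. Put $\eta_{W,j}(\bar W)=\E[\eta_WH_j(\xi_W)|\bar W]$, which is free of $u$, and let $\boldsymbol\eta_j$ be the vector of these over $W$. By the first condition and Lemma \ref{lem:range}.a, all $\eta_{W,0}$ equal one function $\bar\eta$. Since $k'(u)=s_{\mathcal A}\E^u[(\bar W-u)\bar\eta]$, the second condition reduces to $\E^u\sum_Ws_Wc_W\eta_{W,1}=0$ for all $u$. Therefore
\begin{equation}\label{eq:degreeone}
\sum_Ws_Wc_W\eta_{W,1}=0.
\end{equation}

Let $r_{WW'}$ be the correlation of $\xi_W$ and $\xi_{W'}$, and let $\Gamma_j$ be the matrix with entries $r_{WW'}^j$. The kernel of $\Gamma_1$ is spanned by $(s_Wc_W)_W$. So \eqref{eq:degreeone} says that $\boldsymbol\eta_1$ is in the range of $\Gamma_1$.

For $j\ge2$, $\Gamma_j$ is invertible. To see this, view the $\xi_W$ as unit vectors, so that $\Gamma_j$ is the Gram matrix of the tensors $\xi_W^{\otimes j}$. Every proper subset of the $\xi_W$ is linearly independent. Fix $W$ and split the other signals into two nonempty groups. There are linear functionals $l_1,l_2$ that equal one at $\xi_W$ and vanish on the first and second group respectively. Then $l_1\otimes l_2^{\otimes(j-1)}$ equals one at $\xi_W^{\otimes j}$ and vanishes at the other tensors, which proves their independence. Also $|r_{WW'}|<1$ for $W\ne W'$, so $\Gamma_j\to I$. The Moore--Penrose inverses $\Gamma_j^+$ are thus bounded in $j$. By continuity and constancy of ranks, the bound is locally uniform in the precisions.

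Define
\[
v_W=\sum_{j\ge1}(\Gamma_j^+\boldsymbol\eta_j)_WH_j(\xi_W),\qquad \psi=\bar\eta+\sum_Wv_W.
\]
By Bessel's inequality the series converge, with $\E[v_W^2|\bar W]\le C\sum_{W'}\E[\eta_{W'}^2|\bar W]$. Using $\E[H_j(\xi_{W'})|\xi_W]=r_{WW'}^jH_j(\xi_W)$ and $\Gamma_j\Gamma_j^+\boldsymbol\eta_j=\boldsymbol\eta_j$,
\[
\E[\psi|\bar W,\xi_W]=\sum_{j\ge0}\eta_{W,j}H_j(\xi_W)=\E[\eta_W|\bar W,\xi_W].
\]
Since $W$ is a function of $(\bar W,\xi_W)$, the first claim follows.

For the moment bound, rewrite the last identity as
\[
v_W=\E[\eta_W|\bar W,\xi_W]-\bar\eta-\sum_{W'\ne W}\E[v_{W'}|\bar W,\xi_W].
\]
Nelson's (1973) inequality states that $\|\E[f(\xi')|\xi]\|_p\le\|f(\xi')\|_2$ for a standard normal pair with correlation $r$, whenever $2\le p\le1+r^{-2}$. Choose $p\in(2,3]$ satisfying this for every pair $W\neq W'$, and apply it given $\bar W$. This gives $\E[|\psi|^p|\bar W]\le C\sum_W\E[|\eta_W|^p|\bar W]$.
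\end{proof}

\subsection{Proof for Theorem \ref{thm:threshold}}\label{app:threshold}

Let $\bar m(u)=\E^um$. The argument is symmetric in the two arms, so assume $s_1\ge s_0$. Put
\[
t^*=\min\{s_+,\ s_-+s_1\}.
\]
Condition \eqref{eq:condA} says $s_+\ge s_1$, and condition \eqref{eq:condB} says $t^*\ge s_0+s_1$.

\medskip\noindent\textit{Step 1: reduction of sufficiency.} I show below that $\Omega$ is finite whenever
\begin{equation}\label{eq:suff}
s_+\ge s_1\quad\text{and}\quad\bar m\text{ has a bounded representer at some precision }t\le t^*.
\end{equation}
Under \eqref{eq:condB} this holds for every bounded $m$, with $t=s_0+s_1$: condition $m$ on the weighted mean of the two outcomes.

In part a, let $\alpha_0,\alpha_1>0$ be the slopes of $g_0,g_1$. If they are equal, $\bar m$ is constant. Otherwise the treatment effect is an affine function of a signal with precision
\[
t=\frac{(\alpha_1-\alpha_0)^2}{\alpha_1^2/s_1+\alpha_0^2/s_0}\le s_1.
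\]
Under \eqref{eq:condA} we have $s_1\le t^*$, so \eqref{eq:suff} holds again.

\medskip\noindent\textit{Step 2: construction.} A set of signals can simulate any signal of equal or lower total precision, by adding independent normal noise to its weighted mean. The added noise can then be integrated out. Under \eqref{eq:suff}, this gives two kinds of bounded functions.
\begin{itemize}
\item Simulating $Y(1-d)$ from the proxies gives $m_d(O_d)$ with $\E^u[m_d|Y(d)]=\E^u[m|Y(d)]$.
\item For any set $\mathcal C$ with $s_{\mathcal C}\ge t^*$, there is a function $\gamma_{\mathcal C}$ of the signals in $\mathcal C$ with $\E^u\gamma_{\mathcal C}=\bar m(u)$.
\end{itemize}

Let $\mathcal A_d=\{Y(d)\}\cup\mathcal P$. In the untreated arm, use the notation of Lemma \ref{lem:glue} for $\mathcal A_0$, and set
\[
\eta_{Y(0)}=m_0-\gamma_{\mathcal P},\qquad \eta_X=\zeta:=-\frac{s_0c_{Y(0)}}{s_Xc_X}\,\eta_{Y(0),1}(\bar W)\,\xi_X,
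\]
with $\eta_W=0$ for the other proxies. The coefficient $\eta_{Y(0),1}$ is bounded, so third moments are bounded. All means are zero for every $u$, and hence $\eta_{Y(0),0}=0$. It follows that
\begin{equation}\label{eq:zeta}
s_X\E^u[(X-u)\zeta]=-s_0\E^u[(Y(0)-u)\eta_{Y(0)}]=-s_0\E^u[(Y(0)-u)m].
\end{equation}
So \eqref{eq:compat} holds with $k=0$. Let $\psi_0$ be the resulting function.

Since $s_1\ge s_0$, we can simulate the argument $Y(0)$ of $\zeta$ from $Y(1)$. This gives $\tilde\zeta(O_1)$, with bounded third moments and $\E^u[\tilde\zeta|X]=\E^u[\zeta|X]$. In the treated arm, set
\[
\eta_{Y(1)}=m_1,\qquad \eta_X=\gamma_{\mathcal A_1\setminus\{X\}}-\tilde\zeta,
\]
with $\eta_W=\gamma_{\mathcal A_1\setminus\{W\}}$ for the other proxies. These exist because each set has precision at least $s_-+s_1\ge t^*$. All means equal $\bar m(u)$. Each $\gamma_{\mathcal A_1\setminus\{W\}}$ is independent of $W$, so by \eqref{eq:zeta} the sum in \eqref{eq:compat} is
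\[
s_1\E^u[(Y(1)-u)m]+s_0\E^u[(Y(0)-u)m]=\bar m'(u).
\]
Thus \eqref{eq:compat} holds with $k=\bar m$. Let $\psi_1$ be the resulting function.

The conditional means are as follows.
\[
\begin{array}{c|cc}
W&\E^u[\psi_0|W]&\E^u[\psi_1|W]\\\hline
Y(0)&\E^u[m|Y(0)]-\bar m(u)&\bar m(u)\\
Y(1)&0&\E^u[m|Y(1)]\\
X&\E^u[\zeta|X]&\bar m(u)-\E^u[\zeta|X]\\
\text{other proxies}&0&\bar m(u)
\end{array}
\]
Each row sums to $\E^u[m|W]$. So \eqref{eq:criterion} holds at every $u$, and $\sup_u\E^u\psi_d^2<\infty$. Nothing in the construction depends on $G$. Lemma \ref{lem:criterion} gives the finite cases of parts a--c.

By the last row, each $\psi_d$ is separately orthogonal to the scores of the proxies other than $X$. The bound therefore stays finite if those scores may depend on $D$.

\medskip\noindent\textit{Step 3: necessity of \eqref{eq:condA}.} Let $m$ define either distribution function, and let \eqref{eq:criterion} hold. Put $k_d(u)=\E^u\psi_d$. The distribution of each pair $(W,U)$ is equivalent to the product of Lebesgue measure and $G$. By \eqref{eq:criterion} for $W=Y(1)$, Fubini's theorem and Lemma \ref{lem:range}.c, for almost every $y$,
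\begin{equation}\label{eq:necessary}
u\mapsto\E^um(y,Y(0))-k_0(u)\ \text{ agrees $G$-a.e.\ with a member of }\mathcal R(s_+).
\end{equation}
For either choice of $m$, there are two such values $y<y'$ for which $m(y,\cdot)-m(y',\cdot)$ is the indicator of a nondegenerate bounded interval or of a half-line. Subtracting the two versions of \eqref{eq:necessary} removes $k_0$.

Since $G$ has no atoms, analytic functions that agree $G$-a.e.\ agree everywhere. So the function whose representer at precision $s_0$ is this indicator belongs to $\mathcal R(s_+)$. If $s_+<s_0$, Lemma \ref{lem:range} would make the indicator almost everywhere equal to an analytic function, which is impossible. Hence $s_+\ge s_0$. The same argument with $W=Y(0)$ gives $s_+\ge s_1$. This completes part a.

\medskip\noindent\textit{Step 4: necessity of \eqref{eq:condB}.} We now know that $\E^um(y,Y(0))$ lies in $\mathcal R(s_0)\subset\mathcal R(s_+)$. By \eqref{eq:necessary}, $k_0$ agrees $G$-a.e.\ with a member of $\mathcal R(s_+)$, and likewise for $k_1$. Since $\bar m=k_0+k_1$ $G$-a.e., we get $\bar m\in\mathcal R(s_+)$.

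Next apply \eqref{eq:criterion} to the most precise proxy $W$. For almost every $w$,
\[
\bar m(u)=\E^u[\psi_0|W=w]+\E^u[\psi_1|W=w]\qquad G\text{-a.e.}
\]
By Lemma \ref{lem:range}.c, the two terms lie in $\mathcal R(s_-+s_0)$ and $\mathcal R(s_-+s_1)$. Altogether, $\bar m\in\mathcal R(t^*)$.

Suppose that \eqref{eq:condB} fails, so that $t^*<s_0+s_1$. The representer of $\bar m$ at precision $s_0+s_1$ is
\[
\gamma(x)=\E\,m(x+c_1\xi,\ x-c_0\xi),
\]
where $\xi$ is standard normal and $c_0,c_1>0$ are constants. By Lemma \ref{lem:range}.b, $\gamma$ must equal an analytic function almost everywhere. For the joint distribution function, $\gamma$ vanishes for large $x$ and is positive for very negative $x$. This is a contradiction.

For the distribution of treatment effect, $\gamma(x)=\Phi(\xi(x))$. Here $\Phi$ is the standard normal distribution function and $\xi(x)$ is the unique solution of $g_1(x+c_1\xi)-g_0(x-c_0\xi)=\delta$. The function $\xi(x)$ is continuous, so it must be analytic. The curve in part b is its graph in the linear coordinates $(x,\xi)$, and is therefore analytic. This completes part b.

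\medskip\noindent\textit{Step 5: smooth paths and finite types.} Let $\varphi_W(w|u)$ be the density of the signal $W$. Consider scores in which $a$ is bounded and continuous and each $a_W$ is a finite sum of terms $f(w)\omega(u)/\varphi_W(w|u)$, with $f,\omega\in C_c^\infty(\mathbb R)$ and $\int f=0$. A square-integrable function of $(W,U)$ orthogonal to all such terms is a function of $U$ alone. So these scores are dense in $L^2$ among all scores. Since $\dot\theta$ and $\mathcal I$ are continuous in $L^2$, they give the same $\Omega$.

These paths add a smooth compactly supported function to each $\varphi_W$. For small $\tau$, the cross derivative of the log density stays positive, so the likelihood ratio stays monotone. Completeness is also preserved. If a finite signed mixture of the perturbed densities vanishes, the same mixture of normal densities vanishes for large $w$. By analyticity it vanishes everywhere, so the mixing measure is zero.

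Finally, let $\Omega(G)=\infty$ and fix $L$. Choose such a score with $\dot\theta^2>L\mathcal I$, and use it at $G_K$ after recentering $a$. Then $\dot\theta$ converges to its value at $G$, because $u\mapsto\E^u[mS]$ is bounded and continuous. The density of $O_d$ and the bounded function $\E[S|O_d]$ converge pointwise, so $\mathcal I$ converges by Scheff\'e's lemma. Hence $\liminf_K\Omega(G_K)\ge L$, and $L$ is arbitrary. \qed

\subsection{Proof for Corollary \ref{cor:sharp}}\label{app:cor}

The negative statement follows from Theorem \ref{thm:threshold}.b. Suppose that $\min\{s_X,s_Z\}>s$. The kernel of \eqref{eq:sobolev} is $O(1+|x|^5)$ on the diagonal, so Assumption \ref{ass:bridge}.a holds.

Let $\nu_d$ be the image of Lebesgue measure under $g_d$. Let $b_0(g_0(v),x)$ be the normal density in $v$ with mean $g_X^{-1}(x)$ and variance $1/s-1/s_X$, and define $b_1$ from $Z$ in the same way. These are bridge functions. Since $g_X,g_Z$ are affine, their norms are $O((1+v^2)^{-1})$, which is integrable. So Assumption \ref{ass:bridge}.b holds.

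The space $\Hs_Z$ contains $C_c^\infty(\mathbb R)$. If $Tf=0$, the finite signed measure $\E^u[f(X)]\,G(du)$ therefore has zero convolution with a normal density, and so it vanishes. Since $G$ has no atoms and $f$ is continuous with polynomial growth, Lemma \ref{lem:range}.a gives $f=0$. The same argument applies to $T^*$. Theorem \ref{thm:clt}.b(ii) now gives asymptotic normality.

By injectivity, the projections in Appendix \ref{app:id} leave the bridge functions unchanged. The bridge equations then show directly that $\psi_1=h_{Y(1)}(X)$ and $\psi_0=q_{Y(0)}(Z)-\ell(X,Z)$ satisfy \eqref{eq:criterion}. So the influence function of $\hat\theta$ has covariance $\dot\theta$ with the observed score of every path. Regularity follows from Le Cam's third lemma. \qed

\subsection{Proof for Theorem \ref{thm:local}}\label{app:local}

Return to the original scale, and let $\alpha_W>0$ be the slope of $g_W$. For any three variables observed together,
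\[
\alpha_W^2=\frac{\Cov(W,W')\Cov(W,W'')}{\Cov(W',W'')},\qquad \Var(W)=\alpha_W^2(1+1/s_W),
\]
and the intercepts are the means. Along the path these moments move by $O(\tau_n)$. Let $\epsilon$ be $|\tau_n|$ plus the norm of the first-step estimation error. Then $\epsilon=O_p(n^{-3/8}+|\tau_n|)=o_p(n^{-1/4})$.

Condition on the first-step sample. With probability tending to one, the fitted precisions satisfy \eqref{eq:condA}. Let $\hat\E^u$ denote expectation under the fitted equations. By Step 2 of Appendix \ref{app:threshold} and Lemma \ref{lem:glue},
\begin{equation}\label{eq:fitted}
\hat\E^u[m-\psi_0-\psi_1|W]=0,\qquad \hat\E^u|\psi_d|^p\le C
\end{equation}
for all $u$ and $W$, with fixed $p>2$ and $C$.

Let $1+\Delta_W$ be the ratio of the actual conditional density of $W$ to the fitted one. If $e$ is the fitted standardized error, then $|\log(1+\Delta_W)|\le C\epsilon(1+u^2+e^2)$. Hence for any fixed $r<\infty$ and $c'>0$, and all small $\epsilon$,
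\begin{equation}\label{eq:ratio}
\big(\hat\E^u|\Delta_W|^r\big)^{1/r}\le C\epsilon\,e^{c'u^2}.
\end{equation}
Let $G_n$ be the actual distribution of $U$, which is at most $2G$ for large $n$. Then
\[
\theta_n-\E\psi_0-\E\psi_1=\int\hat\E^u\Big[(m-\psi_0-\psi_1)\prod_W(1+\Delta_W)\Big]G_n(du).
\]
Expand the product. Terms with at most one factor $\Delta_W$ vanish by \eqref{eq:fitted}. By H\"older's inequality and \eqref{eq:ratio} with $c'$ small, the others are $O(\epsilon^2)=o_p(n^{-1/2})$.

The same inequalities bound the actual moments of $\psi_d$ of any order $p'\in(2,p)$. They also show that the actual variance of $\psi_1$ differs by $O(\epsilon)$ from its variance under $G_n$ and the fitted equations. The latter is at least the average over $u$ of the conditional variance of $\hat\E^u[\psi_1|Y(1)]=\hat\E^u[m|Y(1)]$, which converges to a positive number. Lyapunov's central limit theorem and the law of large numbers for the sample variances, applied given the first-step sample, finish the proof. \qed

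\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt}\small
\item Bennett, A., N. Kallus, X. Mao, W. Newey, V. Syrgkanis and M. Uehara (2023). Source condition double robust inference on functionals of inverse problems. arXiv:2307.13793.
\item Bonhomme, S. and M. Weidner (2022). Minimizing sensitivity to model misspecification. \emph{Quantitative Economics} 13, 907--954.
\item Carneiro, P., K. Hansen and J. Heckman (2003). Estimating distributions of treatment effects with an application to the returns to schooling and measurement of the effects of uncertainty on college choice. \emph{International Economic Review} 44, 361--422.
\item Chernozhukov, V. and C. Hansen (2005). An IV model of quantile treatment effects. \emph{Econometrica} 73, 245--261.
\item Cui, Y., H. Pu, X. Shi, W. Miao and E. Tchetgen Tchetgen (2024). Semiparametric proximal causal inference. \emph{Journal of the American Statistical Association} 119, 1348--1359.
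\item Deaner, B. (2023). Controlling for latent confounding with triple proxies. arXiv:2204.13815.
\item Escanciano, J. C. (2023). Irregular identification of structural models with nonparametric unobserved heterogeneity. \emph{Journal of Econometrics} 234, 106--127.
\item Fan, Y. and S. Park (2010). Sharp bounds on the distribution of treatment effects and their statistical inference. \emph{Econometric Theory} 26, 931--951.
\item Frandsen, B. and L. Lefgren (2021). Partial identification of the distribution of treatment effects with an application to the Knowledge is Power Program (KIPP). \emph{Quantitative Economics} 12, 143--171.
\item Guo, H., A. Ghassami, I. Shpitser and E. Ogburn (2026). Functional estimation under proxy-based full-law identification. arXiv:2609.15899.
\item Heckman, J., J. Smith and N. Clements (1997). Making the most out of programme evaluations and social experiments. \emph{Review of Economic Studies} 64, 487--535.
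\item Hsu, D., S. Kakade and T. Zhang (2012). A spectral algorithm for learning hidden Markov models. \emph{Journal of Computer and System Sciences} 78, 1460--1480.
\item Hu, Y. and S. Schennach (2008). Instrumental variable treatment of nonclassical measurement error models. \emph{Econometrica} 76, 195--216.
\item Imbens, G., N. Kallus and X. Mao (2021). Controlling for unmeasured confounding in panel data using minimal bridge functions. arXiv:2108.03849.
\item Kallus, N., X. Mao, M. Uehara and Z. Zhang (2021). Causal inference under unmeasured confounding with negative controls: a minimax learning approach. arXiv:2103.14029.
\item Liang, T. (2026). Nonparametric point identification of treatment effect distributions via rank stickiness. arXiv:2604.21548.
\item Logan, B. and L. Shepp (1975). Optimal reconstruction of a function from its projections. \emph{Duke Mathematical Journal} 42, 645--659.
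\item Miao, W., Z. Geng and E. Tchetgen Tchetgen (2018). Identifying causal effects with proxy variables of an unmeasured confounder. \emph{Biometrika} 105, 987--993.
\item Nelson, E. (1973). The free Markoff field. \emph{Journal of Functional Analysis} 12, 211--227.
\item Severini, T. and G. Tripathi (2012). Efficiency bounds for estimating linear functionals of nonparametric regression models with endogenous regressors. \emph{Journal of Econometrics} 170, 491--498.
\item Shin, M. (2024). Distributional treatment effect with latent rank invariance. arXiv:2403.18503, version of September 2026.
\item van der Vaart, A. (1991). On differentiable functionals. \emph{Annals of Statistics} 19, 178--204.
\end{list}

\end{document}
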